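# Optimal Weight Functions for Paired Data with Missing Values, and How Many Complete Pairs It Takes to Learn Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a paired study with missing values, the best way to combine complete pairs with unpaired observations depends on the unknown joint distribution. We determine the cost of not knowing it. Suppose there are $n_0$ complete pairs and $N$ observations in the less observed group, and that a non-vanishing fraction of at least one group is unpaired. The cost is governed by $\nu=n_0^2/N$. For bounded outcomes, the minimax excess of the mean squared error over the efficiency bound has exact order $N^{-1}\min(1,\nu^{-2/3})$ for stochastically monotone pairs, with no smoothness assumed. It has exact order $N^{-1}\min(1,k/\nu)$ for outcomes with $k$ levels and arbitrary dependence, once $k$ exceeds a constant. The efficiency bound is therefore uniformly attainable if and only if $n_0\gg\sqrt N$ or $n_0\gg\sqrt{kN}$, respectively. Above these thresholds it is attained by an unbiased estimator with no smoothing parameter. We also give a test that keeps its level at every sample size and reaches the asymptotic power envelope. When $n_0\ll\sqrt N$, no valid test gains asymptotic power from the pairs.

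## 1 Introduction

Studies that measure each subject under two conditions seldom end with both measurements on everyone. A patient skips a visit, or one of two tissue cores cannot be scored. Sometimes the pairs are a small minority, as when a few matched specimens are analysed together with large unmatched collections. The complete pairs have two jobs. They are data on the mean difference. They are also the only source of information about the dependence, which determines how all the data should be weighted. This paper asks how many pairs the second job requires.

Let $(Y_1,Y_2)$ have law $P$, let $\mu_g=EY_g$, and let $D=\mu_1-\mu_2$. We assume that the pair of missingness indicators is independent of $(Y_1,Y_2)$, and we condition on the indicators. The data then form three independent random samples.

| Block | Observed | Size |
|---|---|---|
| $C$ | $Z=(Y_1,Y_2)$ | $n_0\ge2$ |
| $I_1$ | $Y_1$ only | $n_1\ge0$ |
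| $I_2$ | $Y_2$ only | $n_2\ge0$ |

Outcomes lie in $[0,1]$, except in Corollary 1. We write
$$N_g=n_0+n_g,\qquad \lambda_g=n_g/N_g,\qquad N=\min(N_1,N_2),\qquad \nu=n_0^2/N .$$

Most mean-based methods combine the block means with constant weights. Bhoj (1978) [2] combined paired and unpaired $t$ statistics, and Martínez-Camblor *et al.* (2013) [3] used the difference of the two overall means. Li *et al.* (2021) [1] placed both in a class of weighted mean difference (WMD) statistics and found the best weights in that class. Amro and Pauly (2017) [4] and Heß and Schmidt (2026) [5] gave randomization tests for related combinations.

Semiparametric theory shows that nonlinear adjustments can do better. Robins *et al.* (1994) [6] gave the general theory, Bickel *et al.* (1991) [7] treated known marginals, and Zhang *et al.* (2019) [8] treated a single incomplete sample. The work closest to ours is Berrett (2024) [9], who characterized the efficiency bound for general missingness patterns. He attained it under smoothness conditions when the sample sizes are comparable. These results establish first-order optimality. They do not determine how close any procedure can come to the bound at given sample sizes.

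In this paper, we replace the constant weights of [1] by weight functions, and we show that the optimal ones are monotone whenever the pair is stochastically monotone. We prove a finite-sample oracle inequality for estimated weight functions (Theorem 1). We then prove a matching lower bound for all estimators (Theorem 2). The two bounds agree up to constants, with no logarithmic gap. Theorem 3 gives the consequences for testing.

## 2 Methods

### 2.1 Mean difference statistics with weight functions

For square-integrable functions $f=(f_1,f_2)$, put $u_g(y)=(1-\lambda_g)y+\lambda_gf_g(y)$ and
$$
\hat D(f)=\frac1{n_0}\sum_{i\in C}\{u_1(Y_{1i})-u_2(Y_{2i})\}+\frac1{N_1}\sum_{i\in I_1}\{Y_{1i}-f_1(Y_{1i})\}-\frac1{N_2}\sum_{i\in I_2}\{Y_{2i}-f_2(Y_{2i})\}. \tag{1}
$$
The part $u_g(y)$ of an outcome is averaged over the pairs, and the remainder $y-u_g(y)$ is averaged over the unpaired observations. The WMD statistics are the case $u_g(y)=w_gy$. The choice $f=0$ gives the difference of overall means, and $f_g(y)=y$ gives the complete-pair mean.

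Each $\hat D(f)$ is unbiased, and its variance $\sigma_P^2(f)$ satisfies
$$
n_0\sigma_P^2(f)=\operatorname{Var}\{u_1(Y_1)-u_2(Y_2)\}+\sum_{g=1}^2\lambda_g(1-\lambda_g)\operatorname{Var}\{Y_g-f_g(Y_g)\}. \tag{2}
$$
The efficiency bound is $V(P)=\inf_f\sigma_P^2(f)$; see [9]. The triangle inequality gives $V(P)\le\sigma_P^2(0)\le1/N$, and independent fair binary outcomes show that this order is attained.

We consider two models.

- $\mathcal M$ is the set of **stochastically monotone** laws. For every bounded nondecreasing $\phi$, both $E\{\phi(Y_2)\mid Y_1\}$ and $E\{\phi(Y_1)\mid Y_2\}$ have nondecreasing versions. No density is required.
- $\mathcal P_k$ is the set of all laws on $A_k^2$, where $A_k=\{0,1/(k-1),\dots,1\}$.

**Proposition 1.** *For every $P$, the equations*
$$f_1(Y_1)=E\{u_2(Y_2)\mid Y_1\},\qquad f_2(Y_2)=E\{u_1(Y_1)\mid Y_2\} \tag{3}$$
*have a unique square-integrable solution $f^*$. It takes values in $[0,1]$, and it is nondecreasing if $P\in\mathcal M$. Every estimator that is unbiased under all laws dominated by $P$ has variance at least $V(P)$ under $P$. Equality holds exactly when the estimator equals $\hat D(f^*)$ almost surely.*

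The proof is in Appendix A. The variational description of the bound is known. What we need from the proposition is the shape of $f^*$.

### 2.2 Estimation of the optimal weight functions

Let $\mathcal F$ be one of the following classes, each with a complexity function $\kappa$.

- $\mathcal F_\uparrow$ is the class of nondecreasing maps from $[0,1]$ to $[0,1]$, with $\kappa(x)=1+x^{1/3}$.
- $\mathcal F_k$, used for outcomes in $A_k$, is the class of all maps from $A_k$ to $[0,1]$, with $\kappa(x)=k$.

Let $V_{\mathcal F}(P)$ be the minimum of $\sigma_P^2(f)$ over $f\in\mathcal F^2$. By Proposition 1, $V_{\mathcal F_\uparrow}=V$ on $\mathcal M$ and $V_{\mathcal F_k}=V$ on $\mathcal P_k$.

For $\theta=(f,c)$ in $\Theta=\mathcal F^2\times[-1,1]^3$, define
$$
r_\theta(y_1,y_2)=\begin{pmatrix}u_1(y_1)-u_2(y_2)-c_0\\ \sqrt{\lambda_1(1-\lambda_1)}\,\{y_1-f_1(y_1)-c_1\}\\ \sqrt{\lambda_2(1-\lambda_2)}\,\{y_2-f_2(y_2)-c_2\}\end{pmatrix}.
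$$
By (2), $\min_cE|r_\theta(Z)|^2=n_0\sigma_P^2(f)$. The estimator is built in three steps.

**Least squares.** The fit on a set $U$ of complete pairs minimizes $\sum_{i\in U}|r_\theta(Z_i)|^2$ over $\Theta$. This is a finite convex quadratic program. Ties, and values of $f$ away from the data, are settled by any fixed measurable rule.

**Averaging.** For disjoint index sets $S$ and $T$, define $\theta(S,T)$ recursively. If $|S|\le5$, it is the fit on $S\cup T$. Otherwise split $S$, in index order, into $S_0,S_1,S_2$ with $|S_1|=|S_2|=\lfloor|S|/6\rfloor$, and set
$$\theta(S,T)=\tfrac12\theta(S_0,T\cup S_1)+\tfrac12\theta(S_0,T\cup S_2).$$
The *averaged fit* on $S$ is $\theta(S,\emptyset)$. It requires $O(|S|^{1.71})$ quadratic programs.

**Cross-fitting.** Split $C$ into halves $C_1,C_2$ of sizes $m_1=\lfloor n_0/2\rfloor$ and $m_2=\lceil n_0/2\rceil$. Let $\hat D_j$ be (1) with its first average taken over $C_j$ only, and with $f$ from the averaged fit on the other half. Put $\hat D_{\mathcal F}=(m_1\hat D_1+m_2\hat D_2)/n_0$.

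**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $P$ and all sample sizes, $\hat D_{\mathcal F}$ is unbiased and*
$$\operatorname{Var}\hat D_{\mathcal F}\le V_{\mathcal F}(P)+C_0\,\frac{\kappa\{n_0^2V_{\mathcal F}(P)\}}{n_0^2}.$$
*In particular, the excess over $V(P)$ is at most $C_0\{V(P)^{1/3}n_0^{-4/3}+n_0^{-2}\}$ on $\mathcal M$, and at most $C_0k/n_0^2$ on $\mathcal P_k$.*

Boundedness can be dropped if only the leading term is wanted.

**Corollary 1.** *Consider a sequence of sample sizes with $\nu\to\infty$, and a family of stochastically monotone laws on $\mathbb R^2$ under which $Y_1^2$ and $Y_2^2$ are uniformly integrable. There is an unbiased estimator with variance $V(P)+o(1/N)$ uniformly over the family.*

Both proofs are in Appendix B.

### 2.3 The number of complete pairs needed

For a model $\mathcal Q$, define the minimax regret
$$R(\mathcal Q)=\inf_T\sup_{P\in\mathcal Q}\{E_P(T-D)^2-V(P)\}.$$
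The infimum is over all estimators, biased or not.

**Theorem 2.** *Fix $\lambda\in(0,1)$ and suppose that $\max(\lambda_1,\lambda_2)\ge\lambda$. There is a constant $K_0$ such that, for all $N\ge K_0$ and $k\ge K_0$,*
$$
R(\mathcal M)\asymp\frac1N\min\left(1,\nu^{-2/3}\right),\qquad R(\mathcal P_k)\asymp\frac1N\min\left(1,\frac k\nu\right).
$$
*Moreover, whenever $K_0/n_0^2\le v\le1/N$,*
$$R(\{P\in\mathcal M:V(P)\le v\})\asymp v^{1/3}n_0^{-4/3}.$$
*The constant $K_0$ and the constants implied by $\asymp$ depend only on $\lambda$.*

The proof is in Appendix C. It follows that $NR(\mathcal M)\to0$ if and only if $n_0/\sqrt N\to\infty$, and $NR(\mathcal P_k)\to0$ if and only if $n_0/\sqrt{kN}\to\infty$. Letting $k$ grow shows that the regret over all laws on $[0,1]^2$ has order $1/N$, so some restriction on the model is necessary.

The quantity $\nu$ has a simple interpretation. An average over $n_0$ pairs competes with an average over $N$ observations when its summands have variance of order $n_0/N$. In the hardest cases, this variance comes from a fraction $n_0/N$ of discordant pairs. The weights must be learned from those pairs, and there are about $\nu$ of them.

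### 2.4 Level and power of the test

We test $H_0:D\le0$ at level $\alpha<1/2$. A two-sided test follows by applying the procedure in both directions at level $\alpha/2$.

Fix $0<\varepsilon<\alpha/2$. Let $\hat\theta=(\hat f,\hat c)$ be the averaged fit on the first $\ell=\lceil\varepsilon n_0\rceil$ pairs. Relabel the other $n'=n_0-\ell$ pairs as $Z_1,\dots,Z_{n'}$, and do not reject if $n'<2$. Let $\tilde D$ be (1) with $f=\hat f$ and with its first average taken over these $n'$ pairs. With $q=\lfloor n'/2\rfloor$, put
$$
W=\frac12\sum_{i=1}^q|r_{\hat\theta}(Z_{2i-1})-r_{\hat\theta}(Z_{2i})|^2,\qquad \hat s=\frac{\sqrt W+\sqrt{3/\varepsilon}}{\sqrt{qn'}},\qquad \underline D=\tilde D-z_{1-\alpha+2\varepsilon}\,\hat s-\frac2{\varepsilon n'} .
$$
The test rejects when $\underline D>0$.

**Theorem 3.** *Limits below are along arbitrary sequences of sample sizes, laws and values of $k$.*

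1. *For every $P$ and all sample sizes, $\Pr(\underline D>D)\le\alpha$.*
2. *If $\varepsilon\to0$ and $\varepsilon^2n_0^2V_{\mathcal F}(P)/\kappa(0)\to\infty$, the power is $\Phi\{D/\sqrt{V_{\mathcal F}(P)}-z_{1-\alpha}\}+o(1)$.*
3. *If $n_0^2V(P)\to\infty$ and $D\ge0$, every test with level $\alpha$ over all null laws has power at most $\Phi\{D/\sqrt{V(P)}-z_{1-\alpha}\}+o(1)$.*
4. *Suppose that $\nu\to0$, $D\ge0$, and the variances $\sigma_g^2=\operatorname{Var}Y_g$ stay away from zero. Then every test with level $\alpha$ over all null laws has power at most*
$$\Phi\Big\{D\big/\sqrt{\sigma_1^2/n_1+\sigma_2^2/n_2}-z_{1-\alpha}\Big\}+o(1).$$

The proof is in Appendix D. Part 1 needs neither exchangeability nor monotonicity. Under the conditions of part 2, part 3 shows that the test is asymptotically most powerful on $\mathcal M$ or $\mathcal P_k$. The bound in part 4 is the asymptotic power of the two-sample $z$-test that discards every complete pair. It holds however strong the dependence is.

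### 2.5 Relationships to existing methods

When the correlation is nonnegative, the optimal weights of [1] satisfy $1-\lambda_g\le w_g\le1$. They correspond to $f_g(y)=b_gy$ with $b_g\in[0,1]$. Hence $V_{\mathcal F_\uparrow}(P)$ is then no larger than the optimal WMD variance, whether or not $P\in\mathcal M$.

When both groups have unpaired observations, (3) shows that nonzero constant weights are efficient only if both regressions are linear. In particular, the conjecture in footnote 10 of [5], that the best constant weight is fully efficient, fails for nonlinear regressions. This can also be deduced from [9].

Berrett [9] covers more patterns and functionals than we do. His main theorem assumes a density, conditional laws that are Hölder continuous in total variation, and finite positive limits of $n_g/n_0$. His lower bound is of first order. Theorem 1 needs none of these conditions, and Theorem 2 gives the order of the next term. Liu *et al.* (2024) [10] give finite-sample upper bounds for balancing a finite table to known marginals. With known marginals, $D$ itself would be known.

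The proofs use several existing ideas. The averaging scheme adapts Hanneke's recursive subsampling for classification [11] to squared loss. It avoids the logarithms that appear in general low-noise regression bounds such as [12]. Lemma 2 uses the offset processes of Liang *et al.* [13]. The lower bound uses the van Trees argument [14] with a hidden nuisance function, as Dalalyan *et al.* [15] did for shift estimation. Correcting a normal approximation to obtain both exact validity and efficiency follows the approach of Romano and Wolf [16].

## 3 Examples

### 3.1 Mixed models with independent missingness

Suppose that $Y_1$ and $Y_2$ are independent given a real subject effect, and that each has a monotone likelihood ratio increasing in that effect. The joint law is then totally positive of order two [17], and hence stochastically monotone. This covers the random-intercept linear model with normal errors and the cumulative logit and probit mixed models, for any distribution of the subject effect.

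Now let each outcome of $n$ subjects be observed independently with probability $p\le1/2$. Then $n_0\approx p^2n$, $N\approx pn$ and $\nu\approx p^3n$. For these sample sizes, the bound is uniformly attainable on $\mathcal M$ exactly when $p\gg n^{-1/3}$. For fixed $p$, the regret has order $n^{-5/3}$.

### 3.2 An unbounded gain over constant weights

Let $n_1=n_2$ and $m=n_0/N$. Let $P\in\mathcal M$ put mass $(1-m)/2$ on each of $(0,0)$ and $(1,1)$, and mass $m$ on $(1/2,0)$. For any constant weights, the WMD variance is at least
$$\frac{(1-m)m\,w_1^2}{8n_0}+\frac{(1-m)(1-w_1)^2}{4n_1}\ge\frac{1-m}{12N}.$$
The choice $f_2(y)=y$ and $f_1(Y_1)=E(Y_2\mid Y_1)$ gives $V(P)\le m/(4N)$. If $n_0\asymp N^{3/4}$, Theorem 1 therefore gives variance $O(N^{-5/4})$, against at least a constant times $N^{-1}$ for the best constant weights.

## 4 Discussion

The effective sample size for learning how to weight partially paired data is $n_0^2/N$. Above the resulting thresholds, the efficiency bound is attained without smoothness assumptions. Below them, no estimator attains it uniformly.

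We have not optimized the constants, and we report no simulations. The results do not show that the new test outperforms the WMD test in a study of twenty patients. The estimator depends on the order of the pairs, although averaging over orders removes this dependence without increasing the variance. We do not know whether a single least squares fit achieves the bound of Theorem 1. The exact regret when both $\lambda_g$ tend to zero, and the extension to missingness that depends on covariates, are not treated here.

## Appendix A. Proof of Proposition 1

The right side of (3) defines a contraction of $L^2\times L^2$, with the larger of the two norms and ratio $\max_g\lambda_g<1$. So the solution exists and is unique. The iterates starting from $f=0$ take values in $[0,1]$, and they are nondecreasing when $P\in\mathcal M$. Both properties pass to the limit, the second by Helly's selection theorem.

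Let $h=h_P$ be $u_1^*(Y_1)-u_2^*(Y_2)$ minus its mean, so that $|h|\le2$. By (3), $E(h\mid Y_1)$ is the centered version of $(1-\lambda_1)\{Y_1-f_1^*(Y_1)\}$. Likewise, $E(h\mid Y_2)$ is the centered version of $-(1-\lambda_2)\{Y_2-f_2^*(Y_2)\}$. Hence
$$
H:=\sum_{i\in C}h(Z_i)+\sum_{g=1}^2\sum_{i\in I_g}E(h\mid Y_g=Y_{gi})=n_0\{\hat D(f^*)-D\}.
$$
The variable $H$ is the score of the data at $t=0$ along the path $(1+th)P$. Every unbiased $T$ with finite variance therefore satisfies $\operatorname{Cov}(T,H)=E\{(Y_1-Y_2)h\}$. This applies also to $\hat D(f^*)$, so $T-\hat D(f^*)$ is uncorrelated with $H$, and
$$\operatorname{Var}T=\sigma_P^2(f^*)+\operatorname{Var}\{T-\hat D(f^*)\}.$$
Taking $T=\hat D(f)$ shows that $\sigma_P^2(f^*)=V(P)$, and the proposition follows. We have also shown that
$$EH^2=n_0^2V(P),\qquad E\{(Y_1-Y_2)h\}=n_0V(P). \tag{4}$$
$\square$

## Appendix B. Proofs of Theorem 1 and Corollary 1

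In the appendices, $P\phi$ denotes an integral and $P_U\phi$ the average over the pairs in $U$. In this appendix, $\lesssim$ hides absolute constants.

The set $\Theta$ is convex and sequentially compact under pointwise convergence. So $P|r_\theta|^2$ has a minimizer $\theta^\circ=(f^\circ,c^\circ)$. Put $r^\circ=r_{\theta^\circ}$ and $d_\theta=r_\theta-r^\circ$. The map $\theta\mapsto d_\theta$ is affine, $|r^\circ|\le5$ and $|d_\theta|\le5$. Optimality gives
$$Pr^\circ=0,\qquad P|r^\circ|^2=n_0V_{\mathcal F},\qquad P(r^\circ\cdot d_\theta)\ge0\quad(\theta\in\Theta). \tag{5}$$

**Proof of Theorem 1.** Let $d_j$ correspond to the fit used in $\hat D_j$. Let $R_j$ be $\hat D_j$ minus the same statistic computed with $f^\circ$, and let $\pi_j=m_j/n_0$. Then $\hat D_{\mathcal F}=\hat D(f^\circ)+\sum_j\pi_jR_j$.

Given the half on which its fit was computed, $R_j$ is a sum of independent terms and has mean zero. This proves unbiasedness. Writing $E_j$ for this conditional expectation, a term-by-term calculation gives
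$$E_jR_j^2\le P|d_j|^2/m_j,\qquad E_j[\{\hat D(f^\circ)-D\}R_j]=P(r^\circ\cdot d_j)/n_0 .$$
Since $(\sum_j\pi_jR_j)^2\le\sum_j\pi_jR_j^2$, (5) yields
$$\operatorname{Var}\hat D_{\mathcal F}\le V_{\mathcal F}+\frac1{n_0}\sum_{j=1}^2E\{P|d_j|^2+2P(r^\circ\cdot d_j)\}.$$
Each half has between $n_0/3$ and $n_0$ pairs, so Lemma 1 completes the proof. $\square$

**Lemma 1.** *Let $\hat\theta$ be the averaged fit on $\ell\ge1$ pairs, and put $\kappa^\circ=\kappa(\ell n_0V_{\mathcal F})$. Then*
$$EP|r_{\hat\theta}|^2-n_0V_{\mathcal F}=E\{P|d_{\hat\theta}|^2+2P(r^\circ\cdot d_{\hat\theta})\}\lesssim\kappa^\circ/\ell .$$

*Proof.* First let $d$ correspond to a single least squares fit on a fixed nonempty subset $U$ of the $\ell$ pairs. Then $P_U|d|^2+2P_U(r^\circ\cdot d)\le0$, so
$$\tfrac12P_U|d|^2+2P(r^\circ\cdot d)\le2\{(P-P_U)(r^\circ\cdot d)-\tfrac14P_U|d|^2\}.$$
Both terms on the left are nonnegative. Lemma 2 below, with $\xi=r^\circ$, gives
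$$EP_U|d|^2\lesssim\kappa^\circ/|U|,\qquad EP(r^\circ\cdot d)\lesssim\kappa^\circ/|U|. \tag{6}$$

Every fit that enters $\hat\theta$ uses at least $\ell/12$ pairs. Hence $EP(r^\circ\cdot d_{\hat\theta})\lesssim\kappa^\circ/\ell$. Every fit that enters $\theta(S,T)$ uses all of $T$, so (6) and convexity give
$$E\sum_{i\in T}|d_{\theta(S,T)}(Z_i)|^2\lesssim\kappa^\circ. \tag{7}$$

It remains to show that, for a large enough absolute constant $C_1$ and all disjoint $S\ne\emptyset$ and $T$,
$$EP|d_{\theta(S,T)}|^2\le C_1\kappa^\circ/|S|. \tag{8}$$
We use induction on $|S|$. For $|S|\le5$, (8) holds if $C_1\ge125$.

Let $|S|\ge6$, and let $d'$ and $d''$ correspond to $\theta(S_0,T\cup S_1)$ and $\theta(S_0,T\cup S_2)$. Since $|S_0|\ge2|S|/3$, both $EP|d'|^2$ and $EP|d''|^2$ are at most $\eta=\frac32C_1\kappa^\circ/|S|$. Put $b=|S_2|\ge|S|/12$. From $d'\cdot d''\le|d'|^2/20+5|d''|^2$ we obtain
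$$
P(d'\cdot d'')\le\tfrac1{20}P_{S_2}|d'|^2+6P_{S_2}|d''|^2+\sup_\theta\{(P-P_{S_2})(d'\cdot d_\theta)-P_{S_2}|d_\theta|^2\}.
$$
We bound the expectations of the three terms in turn.

- The function $d'$ is independent of the pairs in $S_2$, so the first is at most $\eta/20$.
- By (7), the second is $\lesssim\kappa^\circ/b$.
- Apply Lemma 2 conditionally on $d'$, with $\xi=d'$. For each $\tau>0$ there is a constant $C_\tau$ with $\kappa(x)\le\tau x+C_\tau\kappa(0)$. So the third is at most $\eta/20$ plus an absolute multiple of $\kappa^\circ/b$.

Thus $EP(d'\cdot d'')\le\eta/10+C_2\kappa^\circ/|S|$, where $C_2$ does not depend on $C_1$. It follows that
$$EP\Big|\frac{d'+d''}2\Big|^2\le\frac\eta2+\frac\eta{20}+\frac{C_2\kappa^\circ}{2|S|}=\Big(\frac{33}{40}C_1+\frac{C_2}2\Big)\frac{\kappa^\circ}{|S|}.$$
This proves (8) when $C_1\ge\max(125,3C_2)$. $\square$

**Lemma 2.** *Let $P_b$ be the empirical law of $b$ independent pairs, and let $\xi$ be a fixed $\mathbb R^3$-valued function with $|\xi|\le5$. For each $a>0$ there is a constant $C_a$, depending only on $a$, such that*
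$$E\sup_\theta\{(P-P_b)(\xi\cdot d_\theta)-aP_b|d_\theta|^2\}\le C_a\,\kappa(bP|\xi|^2)/b .$$

*Proof.* Write $\phi=\xi\cdot d_\theta$. Then $|\phi|\le25$ and $\phi^2\le25|d_\theta|^2$. With $a'=a/100$, the expression in braces is at most
$$(P-P_b)\phi-4a'P_b\phi^2=\{(P-P_b)\phi-a'(P+P_b)\phi^2\}+a'\{2(P-P_b)\phi^2-(P+P_b)\phi^2\}.$$
Let $e_i$ be independent random signs and let $G\phi=b^{-1}\sum_ie_i\phi(Z_i)$. In each bracket, replace $P$ by the empirical law of an independent sample using Jensen's inequality. Then exchange corresponding members of the two samples at random. The expected supremum is at most
$$2E\sup(G\phi-a'P_b\phi^2)+2a'E\sup(2G\phi^2-P_b\phi^2).$$

The contraction inequality [18] states that, for any $L$-Lipschitz function $\chi$ and any bounded function $\Psi$ on a bounded set of vectors $x$,
$$E\sup_x\Big\{\sum_ie_i\chi(x_i)+\Psi(x)\Big\}\le E\sup_x\Big\{L\sum_ie_ix_i+\Psi(x)\Big\}.$$
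It lets us replace $2G\phi^2$ by $100G\phi$. So it suffices to bound $E\sup(G\phi-\gamma P_b\phi^2)$ for each fixed $\gamma>0$. Condition on the sample.

**Situation 1: $\mathcal F=\mathcal F_k$.** The vectors $(\phi(Z_i))_{i\le b}$ lie in a subspace of dimension at most $2k+3$. If $\Pi$ is the projection on that subspace, the supremum is at most $|\Pi e|^2/(4\gamma b)$. Its mean is at most $(2k+3)/(4\gamma b)$.

**Situation 2: $\mathcal F=\mathcal F_\uparrow$.** Put $s^2=P_b|\xi|^2$, and assume $s>0$, since otherwise the supremum vanishes. Under any probability measure, the logarithm of the $L^2$ covering number of $\mathcal F_\uparrow$ at radius $\delta$ is $\lesssim1/\delta$ [19, Theorem 2.7.5]. Apply this to the marginals of $|\xi|^2P_b/s^2$. For each $\delta\in(0,1]$, the functions $\phi$ then have a net of radius $\delta s$ in $L^2(P_b)$ with log-cardinality $\lesssim1/\delta$.

If $\phi'$ is the net point nearest to $\phi$, then
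$$G\phi-\gamma P_b\phi^2\le\{G\phi'-\tfrac\gamma2P_b\phi'^2\}+\gamma\delta^2s^2+G(\phi-\phi').$$
We have $E\exp[\gamma b\{G\phi'-\frac\gamma2P_b\phi'^2\}]\le1$, so the expected maximum of the first term is $\lesssim1/(\gamma\delta b)$. By Dudley's entropy integral [19, Corollary 2.2.8], the expected supremum of the last term is
$$\lesssim b^{-1/2}\int_0^{\delta s}\sqrt{s/x}\,dx=2s\sqrt{\delta/b}\le\delta^2s^2+1/(\delta b).$$
Average over the sample and take $\delta=\min\{1,(bP|\xi|^2)^{-1/3}\}$. $\square$

**Proof of Corollary 1.** Let $\psi:\mathbb R\to[0,1]$ be nondecreasing. Replace each outcome $y$ in (1) by $\psi(y)$, except where it is the argument of $f_g$. The proofs of Proposition 1 and Theorem 1 are unchanged, with $f_g$ now defined on $\mathbb R$.

Let $Y_g^M$ be $Y_g$ clipped to $[-M,M]$, where $M=\nu^{1/4}$. After rescaling, we obtain an unbiased estimator of $E(Y_1^M-Y_2^M)$ with variance at most
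$$V_M+O(M^2\nu^{-2/3}/N)=V_M+o(1/N).$$
Here $V_M$ is the bound for the clipped target when $f$ may depend on the unclipped outcomes.

Add to this estimator the difference $B$ of the overall means of $Y_g-Y_g^M$. The sum is unbiased for $D$, and $\operatorname{sd}(B)=o(N^{-1/2})$ by uniform integrability. For fixed $f$, the statistics (1) for the two targets differ by exactly $B$. Hence $\sqrt{V_M}\le\sqrt{V(P)}+\operatorname{sd}(B)$. Since $V(P)=O(1/N)$, the triangle inequality shows that the variance of the sum is at most $V(P)+o(1/N)$. The reverse inequality follows in the same way, because the clipped estimator has variance at least $V_M$. $\square$

## Appendix C. Proof of Theorem 2

The upper bounds follow from Theorem 1, from $V\le1/N$, and from the fact that $\hat D(0)$ has variance at most $1/N$.

For the lower bounds, we may assume by symmetry that $n_1\ge n_2$. Then $\lambda_1\ge\lambda$ and $N=N_2$. All the laws below have a binary $Y_2$. Such a law belongs to $\mathcal M$ whenever $\Pr(Y_2=1\mid Y_1)$ is nondecreasing, because the two conditional laws of $Y_1$ are then in likelihood ratio order.

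### Situation 1: $v\le1/N$ and $n_0^2v\ge\nu_0$, for a large constant $\nu_0=\nu_0(\lambda)$

We move $P$ along a path that is least favorable at every point, and we add hidden perturbations that preserve both marginals. The perturbations lower $V$ by more than they can lower the risk of any estimator.

**Step 1: the path.** Put $m=n_0v/(64e^6)$, so that $m\le1/2$. Choose points $0<x_1<\dots<x_{2K}<1$, taken from $A_k$ in the case of $\mathcal P_k$. Let $P_0$ put mass $(1-m)/2$ on each of $(0,0)$ and $(1,1)$, and let
$$P_0(Y_1=x_j)=\frac m{2K},\qquad \operatorname{logit}P_0(Y_2=1\mid Y_1=x_j)=\frac j{2K}.$$
On this finite support, solve $\dot P_t=h_tP_t$, where $h_t=h_{P_t}$ is as in Appendix A. The function $h_P$ is smooth in the positive cell probabilities, because (3) is a nonsingular linear system. It has mean zero and $|h_P|\le2$. So $P_t$ exists for $|t|\le1$, is a probability law, and satisfies $e^{-2}\le P_t/P_0\le e^2$.

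By (4), the Fisher information of the data along the path is $n_0^2V(P_t)$, and $dD(P_t)/dt=n_0V(P_t)$. Comparison with the complete-pair mean gives
$$V(P_t)\le P_t(0<Y_1<1)/n_0\le v/(64e^4). \tag{9}$$

Let $\beta_t=u_2^*(1)-u_2^*(0)$ under $P_t$. We claim that $1/2\le\beta_t\le1$. The upper bound is clear, and $\beta_t=1$ if $n_2=0$. If $n_2>0$, (2) gives $V(P_t)\ge(1-\beta_t)^2\operatorname{Var}(Y_2)/n_2$. Since $\operatorname{Var}Y_2\ge e^{-4}/16$ and $n_2v\le1$, (9) implies $(1-\beta_t)^2\le1/4$.

**Step 2: the perturbations.** For $b=1,\dots,K$, call $\{x_{2b-1},x_{2b}\}\times\{0,1\}$ square $b$. Let $B_b$ equal $1$ at $(x_{2b},1)$ and $(x_{2b-1},0)$, equal $-1$ at the other two cells of the square, and vanish elsewhere. For $s\in\{-1,1\}^K$, put
$$P_{t,s}=P_t+\frac{\delta m}{2K}\sum_bs_bB_b=P_t\Big(1+\sum_bs_ba_b\Big),\qquad a_b=\frac{\delta m}{2K}\frac{B_b}{P_t}.$$
Then $|a_b|\le\bar a:=4e^2\delta$. We require
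$$\bar a\le1/2,\qquad \tau:=\delta^2n_0m/K\le1 .$$
The laws $P_{t,s}$ and $P_t$ have the same marginals. In particular, they have the same $D$, and (9) holds for $P_{t,s}$ too. Take $s$ to be uniformly distributed.

**Step 3: the perturbations lower the bound.** Keep $f_2$ at its optimal value under $P_t$, and take $f_1=E_{t,s}\{u_2(Y_2)\mid Y_1\}$. Then (2) becomes
$$n_0\sigma_{P_{t,s}}^2(f)=(1-\lambda_1)\operatorname{Var}\{Y_1-f_1(Y_1)\}-\operatorname{Var}f_1(Y_1)+A_t,$$
where $A_t$ depends on neither $s$ nor $\delta$. At $\delta=0$ this expression equals $n_0V(P_t)$.

Let $\varphi_s$ be the change in $\Pr(Y_2=1\mid Y_1)$ caused by the perturbation, so that $f_1=f_1^*+\beta_t\varphi_s$. The function $\varphi_s$ is linear in $s$ and has mean zero. Also,
$$P_t\varphi_s^2=\Big(\frac{\delta m}{2K}\Big)^2\sum_{j=1}^{2K}\frac1{P_t(Y_1=x_j)}\ge e^{-2}\delta^2m .$$
Averaging over $s$ removes the linear terms. The quadratic terms sum to $-\lambda_1\beta_t^2P_t\varphi_s^2$. Hence
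$$E_sV(P_{t,s})\le V(P_t)-\frac{\lambda}{4e^2}\frac{K\tau}{n_0^2}. \tag{10}$$

**Step 4: the perturbations add little information.** Let $J_t$ be the Fisher information about $t$ in the law of the data averaged over $s$. We show that, for an absolute constant $C_3$,
$$J_t\le n_0^2V(P_t)+C_3K\tau^2. \tag{11}$$
The unpaired samples are unaffected by $s$. The density of the averaged law of the pairs with respect to $P_t^{n_0}$ is $L=\prod_bL_b$, where
$$L_b=\frac12\prod_{i\in C}\{1+a_b(Z_i)\}+\frac12\prod_{i\in C}\{1-a_b(Z_i)\}=\sum_{U\subset C,\ |U|\text{ even}}\ \prod_{i\in U}a_b(Z_i).$$
In this step, expectations are under $P_t^{n_0}$. With $H_C=\sum_{i\in C}h_t(Z_i)$, the information in the pairs is
$$E(LH_C^2)+2E(\dot LH_C)+E(\dot L^2/L).$$

The array $B_b$ has zero row and column sums, and $h_t$ is a function of $Y_1$ plus a function of $Y_2$. Therefore
$$P_ta_b=0,\qquad P_t(a_bh_t)=0,\qquad\text{and also}\qquad \dot a_b=-a_bh_t. \tag{12}$$
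Expand $(L-1)H_C^2$ and $\dot LH_C$. Each nonzero term has factors of type $a_b$ at two or more distinct indices, at most one per index, and exactly two factors $h_t$ in total. So some index carries exactly $a_b$ or $a_bh_t$, and the term has mean zero by (12). Thus $J_t=n_0^2V(P_t)+E(\dot L^2/L)$.

Now condition on the square, if any, in which each pair falls. The squares are conditionally independent. By (12), $L_b$ has conditional mean one and $\dot L_b$ has conditional mean zero. It follows that $E(\dot L^2/L)=\sum_bE(\dot L_b^2/L_b)$.

Let $M$ be the number of pairs in square $b$. The arithmetic–geometric mean inequality gives $1/L_b\le z^M$, where $z=(1-\bar a^2)^{-1/2}\le1+\bar a^2$. By (12), the terms of $\dot L_b$ for different sets $U$ are conditionally orthogonal. Each is bounded by $2|U|\bar a^{|U|}$. The count $M$ is binomial with success probability $p\le e^2m/K$. Therefore
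$$
E\frac{\dot L_b^2}{L_b}\le\sum_{j\ge2}4j^2\bar a^{2j}E\Big\{z^M\binom Mj\Big\}\le e^{n_0p(z-1)}\sum_{j\ge2}\frac{4j^2(n_0pz\bar a^2)^j}{j!}\le C_3\tau^2,
$$
because $n_0p\bar a^2\le16e^6\tau$ and $\tau\le1$. This proves (11).

**Step 5: the Bayes risk.** Independently of $s$, give $t$ the density $w(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. Let $X$ be the sum of $w'/w$ and the score of the averaged law. For any estimator $T$, integration by parts gives
$$E\{(T-D)X\}=n_0EV(P_t),\qquad EX^2=EJ_t+\pi^2 .$$
Using $(T-D)^2\ge2(T-D)X/n_0-X^2/n_0^2$ and (11), we get
$$E(T-D)^2\ge EV(P_t)-(C_3K\tau^2+\pi^2)/n_0^2 .$$
Together with (10), this yields
$$E\{(T-D)^2-V(P_{t,s})\}\ge\frac1{n_0^2}\Big(\frac{\lambda K\tau}{4e^2}-C_3K\tau^2-\pi^2\Big).$$
Fix $\tau=\min\{1,\lambda/(8e^2C_3)\}$. For $K$ above a constant depending on $\lambda$, the right side is at least $c_\lambda K/n_0^2$ with $c_\lambda>0$.

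**Step 6: the choice of $K$.** We now have $\delta^2=64e^6\tau K/(n_0^2v)$. Below, $c>0$ is a small absolute constant.

For $\mathcal P_k$, take $v=1/N$ and $K=\min(\lfloor c\nu\rfloor,\lfloor k/2\rfloor-1)$. Then $\bar a\le1/2$. When $\nu_0$ and $K_0$ are large, Step 5 gives a regret of order at least $\min(\nu,k)/n_0^2=N^{-1}\min(1,k/\nu)$.

For $\mathcal M$, we must also check monotonicity. The logit of $P_t(Y_2=1\mid Y_1=x_j)$ has derivative $-\beta_t$ for every $j$. The logits therefore stay in $[-1,2]$ and remain $1/(2K)$ apart. So the probabilities remain at least $1/(20K)$ apart. Since $|\varphi_s|\le e^2\delta$, we have $P_{t,s}\in\mathcal M$ when $\delta\le1/(40e^2K)$.

This condition implies $\bar a\le1/2$, and it holds for $K=\lfloor c(n_0^2v)^{1/3}\rfloor$. Step 5 then gives a regret of order at least $v^{1/3}n_0^{-4/3}$ on laws with $V\le v$. Taking $v=1/N$ gives $N^{-1}\nu^{-2/3}$.

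### Situation 2: $\nu<\nu_0$

Let $x$ be an interior level and put $m=a/\sqrt N$, with $0<a\le1/2$. For $y\in\{0,1\}$, let $Q_y$ put mass $(1-m)/2$ on each of $(0,0)$ and $(1,1)$, and mass $m$ on $(x,y)$. Both laws lie in $\mathcal M\cap\mathcal P_k$, and their values of $D$ differ by $m$. The choice of $f$ in Section 3.2 gives $V(Q_y)\le m/N$.

We compare the two laws of the data block by block. For the pairs, the total variation distance is at most $n_0m\le a\sqrt{\nu_0}$. For $I_1$ it is zero. For $I_2$, the Kullback–Leibler divergence is at most $3n_2m^2\le3a^2$.

By Pinsker's inequality, we can choose $a=a(\nu_0)$ so that the total variation distance for all the data is at most $1/2$. Any estimator then has mean squared error at least $m^2/8$ under one of the two laws. The regret is at least $a^2/(8N)-aN^{-3/2}$, which exceeds $a^2/(16N)$ for large $N$. $\square$

## Appendix D. Proof of Theorem 3

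**Part 1.** Condition on the first $\ell$ pairs and put $\gamma=n_0\sigma_P^2(\hat f)$. Then $\tilde D-D$ is a sum of independent centered terms $X_i$ with $|X_i|\le2/n'$. Its variance $s^2$ lies between $\gamma/n_0$ and $\gamma/n'$.

For such a sum, the Wasserstein-1 distance to $N(0,s^2)$ is at most $\sum_iE|X_i|^3/s^2$ [20], and hence at most $2/n'$. The case $s=0$ is trivial. Coupling the two laws and applying Markov's inequality gives
$$\Pr\{\tilde D-D>z_{1-\alpha+2\varepsilon}\,s+2/(\varepsilon n')\}\le\alpha-\varepsilon .$$

The statistic $W$ is a sum of $q$ independent terms in $[0,3]$, each with mean $\gamma$. So $\operatorname{Var}W\le3q\gamma$. By Chebyshev's inequality, $W\ge q\gamma-\sqrt{3q\gamma/\varepsilon}$ with probability at least $1-\varepsilon$. On that event $\sqrt{q\gamma}\le\sqrt W+\sqrt{3/\varepsilon}$, so $s\le\hat s$. A union bound completes the proof.

**Part 2.** We have $n_0V_{\mathcal F}\le\gamma\le P|r_{\hat\theta}|^2$ and $\ell n_0V_{\mathcal F}\ge\varepsilon n_0^2V_{\mathcal F}$. Lemma 1 therefore gives $\gamma/(n_0V_{\mathcal F})\to1$ in probability. Since $n_0^2V_{\mathcal F}\le n_0$, we also have $n_0\to\infty$ and $n'/n_0\to1$.

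Next, $q\gamma\to\infty$, so $W/(q\gamma)\to1$ in probability. Moreover, $1/(\varepsilon n')=o(\sqrt{V_{\mathcal F}})$. Hence $s/\sqrt{V_{\mathcal F}}$ and $\hat s/\sqrt{V_{\mathcal F}}$ both tend to one in probability. The Wasserstein bound shows that $(\tilde D-D)/s$ is asymptotically standard normal, and the power formula follows.

For the last two parts we use a standard consequence of the Neyman–Pearson lemma. Suppose that the likelihood ratio of a null law to the alternative is $\prod_i(1+X_i)$. Suppose also that, under the alternative, the $X_i$ are independent, centered and uniformly $o(1)$, with total variance tending to $t^2$, where $t\ge0$. The log likelihood ratio then tends to $N(-t^2/2,t^2)$. So tests of level $\alpha+o(1)$ have power at most $\Phi(t-z_{1-\alpha})+o(1)$.

By passing to subsequences, we may assume that the standardized value of $D$ has a limit $t$. If $t=\infty$ or $D=0$, there is nothing to prove.

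**Part 3.** Put $\eta=D/\{n_0V(P)\}$, which tends to zero, and let $Q=(1-\eta h_P)P$. By (4), $D(Q)=0$. The likelihood ratio of the data has the form above, with total variance $\eta^2n_0^2V(P)=D^2/V(P)$.

**Part 4.** Put $U=\sigma_1^2/n_1+\sigma_2^2/n_2$, and let $F_g$ be the marginals of $P$. Define
$$dG_g=\Big\{1+(-1)^g\frac{D(y-\mu_g)}{n_gU}\Big\}dF_g,\qquad \eta=\frac D{U\min(n_1,n_2)}.$$
Since $\nu\to0$, we have $\min(n_1,n_2)\sim N\to\infty$ and $\eta=O(N^{-1/2})$. The laws $G_1$ and $G_2$ have equal means, and $|dG_g/dF_g-1|\le\eta$.

Thus $G_g'=\{G_g-(1-\eta)F_g\}/\eta$ is a probability law, and
$$Q=(1-\eta)P+\eta\,G_1'\otimes G_2'$$
is a null law with marginals $G_1$ and $G_2$. The laws of the pairs under $P$ and $Q$ differ in total variation by at most $n_0\eta=O(\sqrt\nu)\to0$.

A valid test therefore rejects with probability at most $\alpha+o(1)$ when the pairs come from $P$ and the unpaired samples come from $G_1$ and $G_2$. The likelihood ratio of that law to the alternative has the form above, with total variance $D^2/U$. $\square$

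## References

1. Li Y, Shelton BJ, St Clair W, Weiss HL, Villano JL, Stromberg AJ, Wang C, Chen L. Weighted mean difference statistics for paired data in presence of missing values. arXiv preprint, 2021.
2. Bhoj DS. Testing equality of means of correlated variates with missing observations on both responses. *Biometrika* 1978; 65: 225–228.
3. Martínez-Camblor P, Corral N, de la Hera JM. Hypothesis test for paired samples in the presence of missing data. *Journal of Applied Statistics* 2013; 40: 76–87.
4. Amro L, Pauly M. Permuting incomplete paired data: a novel exact and asymptotic correct randomization test. *Journal of Statistical Computation and Simulation* 2017; 87: 1148–1159.
5. Heß S, Schmidt PW. Don't drop the singletons: efficient inference for pairwise experiments with independent attrition. arXiv:2608.18973, 2026.
6. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 1994; 89: 846–866.
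7. Bickel PJ, Ritov Y, Wellner JA. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics* 1991; 19: 1316–1346.
8. Zhang A, Brown LD, Cai TT. Semi-supervised inference: general theory and estimation of means. *Annals of Statistics* 2019; 47: 2538–2566.
9. Berrett TB. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.
10. Liu L, Mehta R, Pal S, Harchaoui Z. The benefits of balance: from information projections to variance reduction. *Advances in Neural Information Processing Systems* 2024.
11. Hanneke S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research* 2016; 17(38): 1–15.
12. Srebro N, Sridharan K, Tewari A. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* 2010.
13. Liang T, Rakhlin A, Sridharan K. Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory* 2015.
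14. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995; 1: 59–79.
15. Dalalyan AS, Golubev GK, Tsybakov AB. Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 2006; 34: 169–201.
16. Romano JP, Wolf M. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 2000; 28: 756–778.
17. Karlin S. *Total Positivity*. Stanford University Press, 1968.
18. Meir R, Zhang T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 2003; 4: 839–860.
19. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer, 1996.
20. Goldstein L. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 2010; 38: 1672–1689.
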